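\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{\sc Assumption}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\BI}{\mathcal I}

\begin{document}
\begin{frontmatter}
\title{Sharp Large Deviations of the Realized Laplace Transform under One-Factor Stochastic Volatility with Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the exact asymptotics of the probability that the realized Laplace transform of volatility, computed from $n$ equally spaced returns, misses its target by a fixed amount. The probability is not conditioned on the volatility. The spot variance is a nondegenerate diffusion on the half-line with smooth coefficients, its correlation with the price lies in $(-1,1)$, and the price may contain an independent L\'evy process of finite variation. For every attainable error size, the probability is equivalent to $\mathsf Cn^{-1/2}\exp(-nI-\sqrt n\,J+D_n)$, with explicit exponents. The rate $I$ is the same in all these models, and $D_n=o(\sqrt n)$ is due to the jumps. The coefficient $J>0$, which has no counterpart in the Bahadur--Rao theorem, depends on the volatility of volatility, the leverage and the initial variance. Given a large error, the variance moves to a deterministic level in a time of order $n^{-1/2}$, and then has Ornstein--Uhlenbeck fluctuations of size $n^{-1/4}$. Under a nondegeneracy condition, the same results hold for a class of bounded even realized functionals. Under additional tail or growth conditions, we obtain the first two terms of the logarithmic probability for the uniform error and for the lighter tail.
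\end{abstract}
\end{frontmatter}

\section{Introduction}
Let the logarithmic price $X$ of an asset and its spot variance $v=\sigma^2$ satisfy
\begin{equation}\label{model}
\begin{aligned}
\dd X_t&=a(v_t)\dd t+\sqrt{v_t}\,\big(\rho\,\dd B_t+\sqrt{1-\rho^2}\,\dd W_t\big)+\dd L_t,\\
\dd v_t&=b(v_t)\dd t+\gamma(v_t)\dd B_t,
\end{aligned}
\end{equation}
where $B$ and $W$ are Brownian motions and $L$ is a jump process. The variance is latent. Its occupation measure over $[0,1]$ is determined by the transform $F$ below, which \citet{TT} proposed to estimate by the realized Laplace transform $V_n$:
\[
F(u)=\int_0^1e^{-uv_s}\dd s,\qquad V_n(u)=\frac1n\sum_{i=1}^n\cos\big(\sqrt{2nu}\,\Delta_i^nX\big),\qquad \Delta_i^nX=X_{i/n}-X_{(i-1)/n}.
\]
They proved that $\sqrt n(V_n-F)$ has a mixed normal limit.

The tails of this error were taken up by \citet{FHL}, whose paper is our starting point. They obtained large and moderate deviation principles conditionally on a volatility path that is independent of the Brownian motion driving the price. For realized variance and covariance, large deviations with deterministic volatility were studied by \citet{DGW}, \citet{DJ} and \citet{DGS}, while \citet{KO} allowed random volatility without leverage. These results identify the leading order of the logarithm of a probability. The probability itself is given, for independent sums, by the formula $\mathsf Cn^{-1/2}e^{-nI}$ of \citet{BR}. That formula was extended to Gaussian quadratic forms by \citet{BGL} and to geometrically ergodic Markov chains by \citet{KM}. We know of no result of this precision for a high-frequency estimator under stochastic volatility.

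We prove such a result for \eqref{model}, and it shows that the Bahadur--Rao form is not the correct one. Suppose that the coefficients are smooth, $\gamma>0$, $|\rho|<1$, and $L$ is an independent L\'evy process of finite variation. Then, for every $u>0$ and $0<x<2$,
\begin{equation}\label{intro}
\PP\big(|V_n(u)-F(u)|\ge x\big)\sim\frac{\mathsf C}{\sqrt n}\exp\big\{-nI-\sqrt n\,J+D_n\big\},
\end{equation}
where $J>0$, and $D_n=o(\sqrt n)$ vanishes if there are no jumps. For $x\ge2$ the probability is zero.

The reason for the new term is that there is exactly one level of the variance at which an error of size $x$ is least unlikely. The variance reaches this level in about $\sqrt n$ observations and is then held there. Reaching it and staying there each cost an amount of order $\sqrt n$ in the exponent. With leverage, the atypical returns also drive the variance, and this changes both costs. The rate $I$ contains none of this information: it depends neither on the model nor on $u$.

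The proof adapts the WKB construction and the harmonic approximation of semiclassical analysis; see \citet{S}, \citet{HS} and, for difference operators, \citet{KR}. In that language, the two parts of $J$ are an Agmon distance and a zero-point energy. We use a positive approximate eigenfunction and a Doob transform in place of spectral theory, and so need neither symmetry nor growth conditions for \eqref{intro}. The passage from the generating function to the probability, by tilting and a local limit theorem, follows the pattern of \citet{BR} and \citet{CS}. A separate argument proves that the critical level is unique and nondegenerate for every $x$. Multi-factor volatility, rough volatility and jumps in the volatility are not treated.

Section 2 gives the assumptions and defines the exponents. Section 3 states the results for a fixed $u$, and Section 4 deals with functionals of the curve $V_n(\cdot)$. Section 5 treats the lighter of the two tails. The proofs are in Section 6.

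\section{Setup}
In \eqref{model}, $B$ and $W$ are standard Brownian motions, $L$ is a L\'evy process with L\'evy measure $\nu$, and the three processes are independent. The initial variance $v_0>0$ is not random.

\begin{asu}\label{A}
{\rm(i)} $|\rho|<1$, $\int(1\wedge|z|)\nu(\dd z)<\infty$, and $L$ is the sum of its jumps.
{\rm(ii)} The functions $a,b,\gamma$ are $C^\infty$ on $(0,\infty)$, $\gamma>0$ there, and $a$ is bounded near zero.
{\rm(iii)} For $\mathcal V=(0,\infty)$ or $\mathcal V=[0,\infty)$, and from every starting point in $\mathcal V$, the equation for $v$ has a pathwise unique strong solution, which stays in $\mathcal V$ at all times.
\end{asu}

This covers the Heston and Bates models, with or without the Feller condition, as well as the log-normal and GARCH diffusion models. By dominated convergence,
\[
\kappa_n:=\int(1\wedge\sqrt n|z|)\,\nu(\dd z)=o(\sqrt n).
\]

We define the exponents for a general test function. Call $f:\mathbb R\to\mathbb R$ \emph{admissible} if it is even and nonconstant, has bounded derivatives of all orders, and is a uniform limit of Fourier transforms of finite signed measures. Let $\xi,\eta$ be jointly normal standard variables with correlation $\rho$, and put
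\[
\bar f(v)=\E f(\sqrt v\,\xi),\qquad \Xi_n=\sum_{i=1}^nf(\sqrt n\,\Delta_i^nX)-n\int_0^1\bar f(v_s)\dd s,
\]
\[
H(\lambda,v,p)=\log\E\exp\{\lambda f(\sqrt v\,\xi)+p\eta\}-\lambda\bar f(v),\qquad h(\lambda,v)=H(\lambda,v,0).
\]
Subscripts on $H$ and $h$ denote partial derivatives. As a function of $p$, $H$ is even and strictly convex, and tends to infinity.

Uniform limits of Fourier transforms of finite signed measures form a Banach algebra, which therefore contains $e^{\lambda f}$. For each $\phi$ in this algebra,
\begin{equation}\label{mean}
\E\phi(\mu+s\xi)\ \text{converges to a constant as }s\to\infty,\ \text{uniformly in }\mu.
\end{equation}
Indeed, for a Fourier transform the limit is the mass of the measure at zero. Thus $h(\lambda,\cdot)$ extends continuously to $[0,\infty]$, and we set
\[
\Lambda(\lambda)=\max_{0\le v\le\infty}h(\lambda,v),\qquad I(x)=\sup_{\lambda>0}\{\lambda x-\Lambda(\lambda)\}.
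\]

We say that $\lambda>0$ is \emph{regular} if this maximum is attained at a single point $v_\lambda$, with $0<v_\lambda<\infty$ and $h_{vv}(\lambda,v_\lambda)<0$. By the implicit function theorem, the regular values form an open set on which $v_\lambda$ and $\Lambda$ are smooth, and $\Lambda''=h_{\lambda\lambda}-h_{\lambda v}^2/h_{vv}>0$. For regular $\lambda$, let $p_\lambda(v)$ be the solution of
\[
H(\lambda,v,p)=\Lambda(\lambda)
\]
that has the sign of $v-v_\lambda$. Define
\begin{align}
\omega(\lambda)&=\gamma(v_\lambda)\sqrt{|h_{vv}(\lambda,v_\lambda)|\,H_{pp}(\lambda,v_\lambda,0)},\qquad
J(\lambda)=\int_{v_\lambda}^{v_0}\frac{p_\lambda(v)}{\gamma(v)}\dd v+\frac{\omega(\lambda)}2,\label{J}\\
D_n(\lambda)&=\int\bigg(\frac{\E e^{\lambda f(\sqrt{v_\lambda}\xi+\sqrt nz)}}{\E e^{\lambda f(\sqrt{v_\lambda}\xi)}}-1\bigg)\nu(\dd z).\label{D}
\end{align}
The integral in \eqref{J} is nonnegative, so $J>0$. The integrand in \eqref{D} and its $\lambda$-derivative are $O(1\wedge\sqrt n|z|)$. Hence $D_n$ and $D_n'$ are $O(\kappa_n)$, locally uniformly in $\lambda$.

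\section{Sharp large deviations of $V_n(u)$: fixed $u$}
In this section $u>0$ and $f(y)=-\cos(\sqrt{2u}\,y)$, so that $\Xi_n=n(F(u)-V_n(u))$. Then $h(\lambda,v)=\ell(\lambda,uv)$, where
\[
\ell(\lambda,z)=\lambda e^{-z}+\log\E e^{-\lambda\cos(\sqrt{2z}\,\xi)}.
\]
In particular, $\Lambda$ and $I$ depend neither on $u$ nor on the model. We write $\BI_k$ for the modified Bessel functions.

\begin{proposition}\label{P}
Let $\lambda>0$.
\begin{itemize}
\item[1).] The function $\ell(\lambda,\cdot)$ has a unique maximizer $z_\lambda$ in $[0,\infty]$. It is finite and positive, and $\ell_{zz}(\lambda,z_\lambda)<0$. Thus $\lambda$ is regular, $v_\lambda=z_\lambda/u$, and $\Lambda(\lambda)>\log\BI_0(\lambda)$. Moreover, $\Lambda'$ is a bijection from $(0,\infty)$ onto $(0,2)$.
\item[2).] For $0\le z<\infty$, we have $\ell(-\lambda,z)<\log\BI_0(\lambda)$.
\end{itemize}
\end{proposition}

The following theorem is the main result.

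\begin{theorem}\label{T1}
Suppose that Assumption \ref{A} holds. Let $0<x<2$, and let $\lambda>0$ solve $\Lambda'(\lambda)=x$. Then, as $n\to\infty$,
\[
\PP\big(|V_n(u)-F(u)|\ge x\big)\sim\PP\big(V_n(u)-F(u)\le-x\big)\sim\frac{\mathsf C}{\sqrt n}\exp\big\{-nI(x)-\sqrt n\,J(\lambda)+D_n(\lambda)\big\}.
\]
The constant $\mathsf C\in(0,\infty)$ is given in \eqref{C} and does not depend on $\nu$.
\end{theorem}

\begin{rmk}
The drifts $a$ and $b$ affect only $\mathsf C$. The equation $\ell_z=0$ says that the second moment of $\xi$, under the weight $e^{\lambda f(\sqrt{v_\lambda}\xi)}$, equals $1+2\lambda z_\lambda e^{-z_\lambda}$. Hence
\[
\omega(\lambda)=u\,\gamma(z_\lambda/u)\sqrt{|\ell_{zz}(\lambda,z_\lambda)|\,\big(1+2\rho^2\lambda z_\lambda e^{-z_\lambda}\big)}.
\]
Leverage of either sign therefore raises the cost of holding the variance at $v_\lambda$. The jump term $D_n$ is bounded when $\nu$ is finite, and is a constant multiple of $n^{\beta/2}$ when $L$ is $\beta$-stable with $\beta<1$.
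\end{rmk}

\begin{rmk}
For $\rho=0$, the conditional rate of \citet{FHL} for the event $\{V_n(u)-F(u)\le-x\}$ is at least $\lambda x-\int_0^1\ell(\lambda,uv_s)\dd s$. This exceeds $I(x)$ for every nonconstant path. The conditional approximation thus understates the unconditional probability by an exponential factor.
\end{rmk}

The next theorem describes how a large error occurs. Write $v^n_t=v_{\lfloor nt\rfloor/n}$.

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, the following statements hold conditionally on $|V_n(u)-F(u)|\ge x$.
\begin{itemize}
\item[1).] For each $s\ge0$, $v^n_{s/\sqrt n}\to w_s$ in probability, where $w_0=v_0$ and $\dot w=-\gamma(w)H_p(\lambda,w,p_\lambda(w))$. The solution $w_s$ tends to $v_\lambda$ as $s\to\infty$.
\item[2).] For each $t\in(0,1)$, the finite-dimensional distributions of $\big(n^{1/4}(v^n_{t+s/\sqrt n}-v_\lambda)\big)_{s\in\mathbb R}$ converge to those of the centered Gaussian process with covariance
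\[
\frac{\omega(\lambda)}{2|h_{vv}(\lambda,v_\lambda)|}\,e^{-\omega(\lambda)|s-s'|}.
\]
\end{itemize}
\end{theorem}

\section{Sharp large deviations of $V_n(\cdot)$}
A continuous linear functional on $\mathcal C([0,U];\mathbb R)$ is a finite signed measure $\pi$. Its value at $V_n-F$ is $\Xi_n/n$ for
\[
f(y)=\int\cos(\sqrt{2u}\,y)\,\pi(\dd u),
\]
and this $f$ is admissible unless $\pi$ is concentrated at zero. Nonzero even smooth functions with compact support are admissible as well. For these statistics, regularity of $\lambda$ is a hypothesis. It concerns only $f$, and not the model.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A} holds, $f$ is admissible and $\lambda$ is regular. With $x=\Lambda'(\lambda)$ and $\mathsf C$ given by \eqref{C},
\[
\PP(\Xi_n\ge nx)\sim\frac{\mathsf C}{\sqrt n}\exp\big\{-nI(x)-\sqrt n\,J(\lambda)+D_n(\lambda)\big\}.
\]
The conclusions of Theorem \ref{T2} hold conditionally on $\Xi_n\ge nx$.
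\end{theorem}

We turn to the uniform error. The rate $I$ of Section 3 is the same at all frequencies, so it is the second term that distinguishes between them. Write $J(\lambda,u)$ for the coefficient in Theorem \ref{T1}.

\begin{theorem}\label{T4}
Suppose that Assumption \ref{A} holds, and that
\begin{equation}\label{tail}
\lim_{r\to\infty}(\log r)^{-2}\log\PP\Big(\sup_{t\le1}|X_t-X_0|>r\Big)=-\infty.
\end{equation}
Let $0<u_1<u_2<\infty$, and let $x,\lambda,I$ be as in Theorem \ref{T1}. Then
\[
\log\PP\Big(\sup_{u_1\le u\le u_2}|V_n(u)-F(u)|\ge x\Big)=-nI(x)-\sqrt n\min_{u_1\le u\le u_2}J(\lambda,u)+o(\sqrt n).
\]
\end{theorem}

Condition \eqref{tail} holds whenever $\sup_{t\le1}|X_t-X_0|$ has some finite exponential moment, as it does in the Heston and Bates models.

\section{Extension: the lighter tail}
For overestimation of $F(u)$ we take $f(y)=\cos(\sqrt{2u}\,y)$. By Proposition \ref{P}, the maximum of $h(\lambda,\cdot)$ is then attained only at $v=\infty$, so no $\lambda>0$ is regular. The variance escapes to infinity, and only the cost of travelling there remains at order $\sqrt n$. In this case we obtain two terms of the exponent, but not an asymptotic equivalent.

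\begin{theorem}\label{T5}
Suppose that Assumption \ref{A} holds, and that $|a|$, $|b|$, $\gamma$ and $1/\gamma$ grow at most polynomially as $v\to\infty$. Let $u>0$ and $0<x<1$, and let $\lambda>0$ solve $\BI_1(\lambda)/\BI_0(\lambda)=x$. With $f(y)=\cos(\sqrt{2u}\,y)$, let $p^+(v)>0$ solve $H(\lambda,v,p)=\log\BI_0(\lambda)$. Then $J^+=\int_{v_0}^\infty p^+(v)\gamma(v)^{-1}\dd v$ is finite and positive, and
\[
\log\PP\big(V_n(u)-F(u)\ge x\big)=-n\big(\lambda x-\log\BI_0(\lambda)\big)-\sqrt n\,J^++o(\sqrt n).
\]
\end{theorem}

\section{Proofs}
Throughout, $\eps=n^{-1/2}$ and $n$ is large. The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and need not be the same at each occurrence.

\medskip
\textbf{Proof of Proposition \ref{P}:}
The Fourier series of $e^{\pm\lambda\cos\theta}$ gives
\begin{equation}\label{bessel}
\E e^{\pm\lambda\cos(\sqrt{2z}\xi)}=\BI_0(\lambda)+2\sum_{k\ge1}(\pm1)^k\BI_k(\lambda)e^{-k^2z}.
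\end{equation}
Since $\BI_k(\lambda)=\sum_j(\lambda/2)^{2j+k}/(j!(j+k)!)$, we have $2\BI_k<\lambda^k\BI_0/k!$ for $k\ge1$. With the plus sign, \eqref{bessel} is therefore less than $\BI_0\exp(\lambda e^{-z})$. This proves 2).

For 1), let $B_0(z)=\E e^{\lambda(1-\cos(\sqrt{2z}\xi))}$, and define
\[
B_{m+1}=\dot B_m+m^2B_m,\qquad r_m=B_{m+1}/B_m,\qquad d_m=r_{m+1}-r_m,
\]
where a dot denotes $\dd/\dd z$. Wherever the $B_m$ are positive, $\dot r_m=r_m(d_m-2m-1)$. Taking first and second differences in $m$, we obtain
\begin{align}
d_m=0\ &\Longrightarrow\ \dot d_m=r_{m+1}(d_{m+1}-2),\label{d1}\\
d_m=d_{m+1}=d\ &\Longrightarrow\ \dot d_{m+1}-\dot d_m=r_{m+2}(d_{m+2}-d)-4d.\label{d2}
\end{align}
We claim that all $B_m$ are positive and that $d_1\le\max(d_0,0)$.

To see this, first replace $e^{\lambda(1-\cos\theta)}$ by $(1+\lambda(1-\cos\theta)/N)^N$. The functions $e_m(\theta)=2^m(1-\cos\theta)^m/(2m)!$ satisfy $e_m''=e_{m-1}-m^2e_m$. The solution of the heat equation $\partial_z=\partial_\theta^2$ with this initial value is thus $\sum_{m\le N}B_m(z)e_m(\theta)$, with $B_{N+1}=0$. By downward induction, $B_m(z)\ge B_m(0)e^{-m^2z}>0$ for $m\le N$. Also,
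\[
r_m(0)=\lambda(2m+1)(1-m/N),\qquad r_N\equiv0,\qquad d_{N-1}<0.
\]
As $r_m(0)$ is strictly concave in $m$, the inequalities
\begin{equation}\label{inv}
d_{m+1}<\max(d_m,0),\qquad 0\le m\le N-2,
\end{equation}
hold at $z=0$. Suppose that they first fail at $z_0$, and let $m$ be the largest index that fails there. Then $d_{m+1}=\max(d_m,0)$, so $m\le N-3$ and $d_{m+2}<d_{m+1}$. If $d_m\ge0$, then \eqref{d2} shows that $d_{m+1}-d_m$ has a negative derivative at $z_0$. If $d_m\le0$, then \eqref{d1} shows the same for $d_{m+1}$. In every case $d_{m+1}>\max(d_m,0)$ just before $z_0$, a contradiction. So \eqref{inv} holds for all $z$. As $N\to\infty$, the initial values converge uniformly with all their derivatives. Each $B_m$ therefore converges, and the claim follows.

By the claim and \eqref{d1}, $\dot d_0<0$ at every zero of $d_0$. Since $d_0(0)=2\lambda$, the function $d_0$ has at most one zero, and is positive before it and negative after it. Put $s(z)=e^zr_0(z)$. Then
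\[
\dot s=sd_0,\qquad \ell_z=e^{-z}(s-\lambda),\qquad s(0)=\lambda,\qquad s(\infty)=2\BI_1/\BI_0<\lambda,
\]
where the last equality comes from \eqref{bessel}. Thus $s$ first increases and then decreases. It crosses the level $\lambda$ at exactly one point $z_\lambda>0$, with negative slope. This point is the unique maximizer, it is nondegenerate, and $\Lambda(\lambda)>\ell(\lambda,\infty)=\log\BI_0(\lambda)$.

Finally, $0\le\Lambda(\lambda)\le\min(\lambda^2/2,2\lambda)$ by Hoeffding's lemma, while $\ell(\lambda,z)/\lambda\to1+e^{-z}$ as $\lambda\to\infty$ for each $z>0$. As $\Lambda''>0$, the range of $\Lambda'$ is $(0,2)$.\hfill$\Box$

\medskip
We now prepare the proof of Theorem \ref{T3}. Let $f$ be admissible, and write $\E_v$ when the variance starts at $v$. Put
\[
g_i=f(\sqrt n\,\Delta_i^nX)-n\int_{(i-1)/n}^{i/n}\bar f(v_s)\dd s,\qquad \mathcal T\phi(v)=\E_v\big[e^{\lambda g_1}\phi(v_{1/n})\big].
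\]
The $g_i$ are bounded, and the Markov property gives $\E e^{\lambda\Xi_n}=\mathcal T^n1(v_0)$. We use three elementary facts.
\begin{itemize}
\item[(F1)] Given $\mathcal G=\sigma(B,L)$, the variables $\sqrt n\,\Delta_i^nX$ are independent and normal, with some means $\mu_i$ and with variances $s_i^2=(1-\rho^2)n\int_{(i-1)/n}^{i/n}v_s\dd s$.
\item[(F2)] For fixed $0<\alpha<\beta<\infty$, the variance visits both $\alpha$ and $\beta$ during $[0,1/n]$ with probability at most $e^{-cn}$, whatever its starting point. Indeed, it must leave $(\alpha,\beta)$ within time $1/n$ of first reaching the midpoint. The coefficients are bounded on this interval, so the exponential martingale inequality applies.
\item[(F3)] $\E(1\wedge|\sqrt nL_{1/n}|)\le\kappa_n/n=o(\eps)$, by subadditivity of $1\wedge|\cdot|$.
\end{itemize}

\begin{lemma}\label{L1}
We have $\log\E_ve^{\lambda g_1}\to h(\lambda,v)$, uniformly in $v\in\mathcal V$ and locally uniformly in $\lambda$.
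\end{lemma}

\textbf{Proof:} By compactness, it suffices to consider convergent values of $\lambda$ and starting points that converge to some $v\in[0,\infty]$. By (F2), the minimum and the maximum of the variance over $[0,1/n]$ both tend to $v$ in probability. If $v<\infty$, then $\sqrt n\,\Delta_1^nX$ converges in law to $\sqrt v\,\xi$, by (F3) and the local boundedness of $a$. If $v=\infty$, apply (F1) and \eqref{mean}.\hfill$\Box$

\medskip
Fix a compact interval of regular values. The estimates up to the end of the proof of Lemma \ref{L3} are uniform for $\lambda$ in this interval, and we often omit $\lambda$ from the notation.

Write $H(v,p)-h(v)=p^2G_1(v,p)$ and $\Lambda-h(v)=(v-v_\lambda)^2G_0(v)$, with $G_0$ and $G_1$ smooth and positive. Then $p_\lambda$ solves $p\sqrt{G_1}=(v-v_\lambda)\sqrt{G_0}$, and the left side has a positive $p$-derivative. Hence $p_\lambda(v)$ is smooth in $(\lambda,v)$, $J$ is smooth, and $p_\lambda'(v_\lambda)=\sqrt{|h_{vv}|/H_{pp}}$. Here and below, $h_{vv}$ and $H_{pp}$ without arguments are evaluated at $v=v_\lambda$, $p=0$.

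Let $\varrho(v)=1\wedge(v-v_\lambda)^2$. Regularity gives $\Lambda-h\ge c\varrho$. Since $H$ is even and convex in $p$,
\begin{equation}\label{gap}
H(v,tp_\lambda(v))\le\Lambda-c(1-|t|)\varrho(v)\quad\text{for }|t|\le1,\qquad H(v,\pm p_\lambda(v))=\Lambda.
\end{equation}
Choose a compact interval $K_0\subset(0,\infty)$ whose interior contains $v_0$ and all the points $v_\lambda$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $K_0$, and supported on a compact subinterval of $(0,\infty)$. Set
\[
S(v)=\int_{v_\lambda}^v\frac{\chi p_\lambda}{\gamma},\qquad m(v)=\gamma(v)H_p\big(v,-\chi(v)p_\lambda(v)\big).
\]
On $\{\chi>0\}$, the function $m$ has the sign of $v_\lambda-v$. Direct computation gives
\begin{equation}\label{S}
\begin{gathered}
c\varrho\le S\le C\varrho,\qquad S(v_0)+\omega/2=J,\qquad m'(v_\lambda)=-\omega,\\
S''(v_\lambda)=|h_{vv}|/\omega,\qquad \gamma(v_\lambda)^2H_{pp}\,S''(v_\lambda)=\omega.
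\end{gathered}
\end{equation}
Finally, let $\mathcal U=\exp\{-\Lambda+\eps\omega/2-\eps^2D_n\}\,\mathcal T$.

\begin{lemma}\label{L2}
There are functions $A$ on $\mathcal V$ and $k$ on $K_0$, bounded and continuous in $(\lambda,v)$, with $A(v_\lambda)=0$, and functions $A_n$ tending uniformly to zero, such that
\[
\psi=\exp\{-S/\eps+A+A_n\},\qquad\varphi=\exp\{S/(2\eps)\},\qquad R=\log(\mathcal U\psi/\psi)
\]
have the following properties.
\begin{itemize}
\item[(a)] $R\le C/n$ on $\mathcal V$, and $nR\to k$ uniformly on $K_0$.
\item[(b)] For each $\delta>0$, we have $\mathcal U^j\varphi\le C_\delta\psi$ whenever $\delta n\le j\le n$.
\end{itemize}
The functions $A$ and $k$ do not depend on $\nu$.
\end{lemma}

\textbf{Proof:} Let $K_1\subset(0,\infty)$ be a compact interval whose interior contains the support of $\chi$.

\emph{Step 1: one step without jumps.} Let $v\in K_1$. Modify $a,b,\gamma,\sqrt{\cdot}$ and $\bar f$ outside a neighborhood of $K_1$, so that they are bounded on $\mathbb R$ together with all their derivatives. Our integrands are at most $e^{C\sqrt n}$, so by (F2) this changes one-step expectations by $O(e^{-cn})$. After rescaling time, one step is described by
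\begin{gather*}
\dd y_s=\eps^2b(y_s)\dd s+\eps\gamma(y_s)\dd B_s,\quad y_0=v,\qquad N=\eps\int_0^1b(y_s)\dd s+\int_0^1\gamma(y_s)\dd B_s,\\
Z=\eps\int_0^1a(y_s)\dd s+\int_0^1\sqrt{y_s}\,\big(\rho\,\dd B_s+\sqrt{1-\rho^2}\,\dd W_s\big),\qquad G=\int_0^1\bar f(y_s)\dd s.
\end{gather*}
Thus $y_1=v+\eps N$. We allow any $\eps\in[-1,1]$. At $\eps=0$ we have $(Z,N,G)=(\sqrt v\,\xi,\gamma(v)\eta,\bar f(v))$.

The solution of an equation with such coefficients is smooth in its initial value, and all its derivatives have locally bounded moments of every order \citep[Section 4.6]{K}. We apply this with $\eps$ as an additional constant coordinate. Moreover, $N$ has uniformly bounded exponential moments, and
\[
\eps^{-1}[S(v+\eps N)-S(v)]=N\int_0^1S'(v+r\eps N)\dd r.
\]
Consequently, for smooth $A$ with $A'$ compactly supported, the function
\[
\mathcal K(v,\eps)=\log\E\exp\big\{\lambda f(Z)-\lambda G-\eps^{-1}[S(y_1)-S(v)]+A(y_1)-A(v)\big\}
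\]
is smooth in $(\lambda,v,\eps)$. Denote by $\E^v$ the expectation with weight proportional to $\exp\{\lambda f(\sqrt v\xi)-\chi(v)p_\lambda(v)\eta\}$, so that $m(v)=\gamma(v)\E^v\eta$. Then
\[
\mathcal K(v,0)=H(v,-\chi p_\lambda),\qquad\partial_\eps\mathcal K(v,0)=q(v)+m(v)A'(v),
\]
where $q$ is smooth and does not depend on $A$.

The substitution $(\eps,B,W)\mapsto(-\eps,-B,-W)$ preserves $G$ and changes the sign of $Z$. As $f$ is even, $\E e^{\lambda f(Z)-\lambda G}$ is an even function of $\eps$. Since $S'(v_\lambda)=0$, it follows from \eqref{S} that
\[
q(v_\lambda)=-\tfrac12S''(v_\lambda)\gamma(v_\lambda)^2H_{pp}=-\omega/2.
\]
Take a smooth $\chi_1$, equal to one on $\{\chi\ge1/2\}$ and with compact support in $\{\chi>0\}$. For smooth $\phi$, put
\[
\mathcal A[\phi](v)=-\int_{v_\lambda}^v\chi_1\,\frac{\phi-\phi(v_\lambda)}{m}.
\]
The only zero of $m$ in $\{\chi>0\}$ is $v_\lambda$, and it is simple. Hence $\mathcal A[\phi]$ is smooth, $\|\mathcal A[\phi]\|_{C^2}\le C\|\phi\|_{C^2(K_1)}$, and $\phi+m\mathcal A[\phi]'=\phi(v_\lambda)$ on $\{\chi\ge1/2\}$. We choose $A=\mathcal A[q]$ and $k=\frac12\partial_\eps^2\mathcal K(\cdot,0)$. On $\{\chi\ge1/2\}$ this gives
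\begin{equation}\label{Kexp}
\mathcal K(v,\eps)=H(v,-\chi p_\lambda)-\eps\omega/2+\eps^2k(v)+O(\eps^3).
\end{equation}

\emph{Step 2: the jumps.} Integrating out $L$ replaces $e^{\lambda f(y)}$ by
\[
\E e^{\lambda f(y+\sqrt nL_{1/n})}=:e^{\lambda f(y)+\eps r_n(y)}.
\]
The generator $\mathcal L_n\phi(y)=\int(\phi(y+\sqrt nz)-\phi(y))\nu(\dd z)$ satisfies $\|\mathcal L_n\phi\|_{C^j}\le C\kappa_n\|\phi\|_{C^{j+1}}$. Applying Dynkin's formula once and twice, we get
\[
\|r_n\|_{C^2}=O(\eps\kappa_n)=o(1),\qquad\eps r_n=\eps^2e^{-\lambda f}\mathcal L_ne^{\lambda f}+O(\eps^4\kappa_n^2).
\]
Let $\bar r_n(v)=\E^vr_n(\sqrt v\xi)$ and $A_n=\mathcal A[\bar r_n]$. Then $\|A_n\|_{C^2}=o(1)$ and $\eps\bar r_n(v_\lambda)=\eps^2D_n+o(\eps^2)$.

To pass from $\mathcal K$ to $\log(\mathcal T\psi/\psi)$, we add $\eps r_n(Z)+A_n(y_1)-A_n(v)$ to the exponent. This term is bounded by $o(\eps)(1+|N|)$. In every $L^r$ it equals
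\[
\eps\big(r_n(\sqrt v\xi)+A_n'(v)\gamma(v)\eta\big)+o(\eps^2).
\]
The normalized exponential weight in $\mathcal K$ differs from that of $\E^v$ by $O(\eps)$ in every $L^r$. The addition therefore changes $\mathcal K$ by $\eps(\bar r_n+mA_n')+o(\eps^2)$. On $\{\chi\ge1/2\}$ this equals $\eps^2D_n+o(\eps^2)$, and \eqref{Kexp} yields
\begin{equation}\label{R}
R=H(v,-\chi p_\lambda)-\Lambda+\eps^2k+o(\eps^2).
\end{equation}

\emph{Step 3: proof of (a).} On $\{\chi\ge1/2\}$, the assertions follow from \eqref{R} and \eqref{gap}. On the rest of $K_1$, we have $R=H(v,-\chi p_\lambda)-\Lambda+O(\eps)\le-c$. The functions $\psi$ and $\varphi$ are constant on each side of the support of $\chi$, and their logarithms are $O(\sqrt n)$. By Lemma \ref{L1} and (F2), outside $K_1$ we thus have $\mathcal U\psi\le e^{-c}\psi$ and $\mathcal U\varphi\le e^{-c}\varphi$.

\emph{Step 4: proof of (b).} On $K_1$, the expansion of Step 1 with $-S/2$ in place of $S$ gives $\log(\mathcal T\varphi/\varphi)=H(v,\chi p_\lambda/2)+O(\eps)$. Together with \eqref{gap} and Step 3, this shows that
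\[
\mathcal U\varphi\le e^{C\eps-c\varrho}\varphi\quad\text{on }\mathcal V.
\]
Fix $M>0$. Where $c\varrho<(C+M)\eps$, both $\varphi$ and $\psi$ lie between two positive constants, by \eqref{S}. Hence $\mathcal U\varphi\le e^{-M\eps}\varphi+C_M\eps\psi$ everywhere. By (a), $\mathcal U^i\psi\le C\psi$ for $i\le n$, and iteration gives
\[
\mathcal U^j\varphi\le e^{-Mj\eps}\varphi+C_M'\psi,\qquad j\le n.
\]
Since $\varphi/\psi\le e^{C/\eps}$, part (b) follows on choosing $M\ge C/\delta$.\hfill$\Box$

\begin{lemma}\label{L3}
Uniformly for $\lambda$ in the chosen interval,
\[
\E e^{\lambda\Xi_n}=\big(\sqrt2\,e^{A(v_0)+k(v_\lambda)}+o(1)\big)\exp\{n\Lambda(\lambda)-\sqrt n\,J(\lambda)+D_n(\lambda)\}.
\]
\end{lemma}

\textbf{Proof:} Let $\Q$ be the law of the Markov chain $(Y_j)$ that starts at $v_0$ and has kernel $\Pi\phi=\mathcal U(\psi\phi)/\mathcal U\psi$. Then
\begin{equation}\label{doob}
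\mathcal U^j\phi(v_0)=\psi(v_0)\,\E_\Q\Big[e^{\sum_{i<j}R(Y_i)}\frac{\phi(Y_j)}{\psi(Y_j)}\Big].
\end{equation}
Put $\Theta=e^{\sum_{i<n}R(Y_i)}/\psi(Y_n)$. By \eqref{S} and \eqref{doob}, we must prove that $\E_\Q\Theta\to\sqrt2e^{k(v_\lambda)}$. The argument applies without change along any convergent sequence of values of $\lambda$, which gives the uniformity.

Taking $\phi=\varphi$ in \eqref{doob} and using Lemma \ref{L2}(b), we obtain
\begin{equation}\label{lyap}
\E_\Q\exp\Big\{\sum_{i<j}R(Y_i)+\frac{3S(Y_j)}{2\eps}\Big\}\le C_\delta,\qquad\delta n\le j\le n.
\end{equation}
Because $\sum_{i<n}R(Y_i)\le C$, this implies $\E_\Q\Theta^{3/2}\le C$. It remains to find the limit law of $\Theta$.

For $v\in K_0$, the modification of the coefficients changes $\Pi(v,\cdot)$ by $O(e^{-cn})$ in total variation. We may therefore use the modified kernel until the chain leaves $K_0$. By Steps 1 and 2 above, the mean, the second moment and the third absolute moment of its increment are
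\begin{equation}\label{mom}
\eps m(v)+O(\eps^2),\qquad\eps^2\gamma(v)^2\E^v\eta^2+O(\eps^3),\qquad O(\eps^3).
\end{equation}
Let $d(v)$ be the distance from $v$ to the segment with endpoints $v_0$ and $v_\lambda$. On $K_0$ we have $(v-v_\lambda)m(v)\le-c(v-v_\lambda)^2$, so Taylor's formula gives
\[
\Pi(d^3)-d^3\le-c\eps d^3+C\eps^2d+C\eps^3\le C\eps^{5/2}.
\]
By optional stopping, the event $\Omega_n=\{Y_0,\dots,Y_n\in K_0\}$ has probability $1-O(\sqrt\eps)$. On $\Omega_n$, the sums of $R$ are also bounded below. Hence \eqref{lyap} and \eqref{S} show that $U_j=(Y_j-v_\lambda)/\sqrt\eps$ satisfies
\begin{equation}\label{tight}
\E_\Q[U_j^2;\Omega_n]\le C_\delta,\qquad\delta n\le j\le n.
\end{equation}
As $\delta$ is arbitrary, $\sum_{i<n}R(Y_i)\to k(v_\lambda)$ in probability.

We now use the diffusion approximation for Markov chains \citep[Corollary 7.4.2]{EK}. Suppose that, locally uniformly in the state, the increments have mean $\eps(\beta+o(1))$, second moment $\eps(\alpha+o(1))$ and third absolute moment $o(\eps)$. Suppose also that $\alpha$ and $\beta$ are continuous and define a well-posed martingale problem, and that the initial laws converge. Then the chain, run at $1/\eps$ steps per unit of time, converges to the corresponding diffusion.

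By \eqref{mom} and \eqref{S}, this applies to $(U_j)$ with $\beta(U)=-\omega U$ and $\alpha=\omega/S''(v_\lambda)$. The limit is an Ornstein--Uhlenbeck process with invariant law $N(0,1/(2S''(v_\lambda)))$. Start it at the index $n-\lfloor s\sqrt n\rfloor$, where \eqref{tight} gives tightness with a bound independent of $s$. Letting $n\to\infty$ and then $s\to\infty$, we see that $U_n$ converges to the invariant law. Thus $S(Y_n)/\eps$ converges in law to $\xi^2/4$, and $\Theta$ converges in law to $e^{k(v_\lambda)+\xi^2/4}$. Since $\E e^{\xi^2/4}=\sqrt2$, the lemma follows.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{T1} and of the equivalence in Theorem \ref{T3}:}
Let $f$ be admissible, $\lambda$ regular and $x=\Lambda'(\lambda)$, so that $I(x)=\lambda x-\Lambda(\lambda)$. Let $\widetilde\PP$ have density proportional to $e^{\lambda\Xi_n}$, and put $\zeta_n=\eps(\Xi_n-nx)$. Apply Lemma \ref{L3} at $\lambda$ and at $\lambda+\tau\eps$. Since $\eps D_n'\to0$, we get
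\begin{equation}\label{clt}
\widetilde\E e^{\tau\zeta_n}\to\exp\{\tau^2\Lambda''(\lambda)/2-\tau J'(\lambda)\},\qquad\tau\in\mathbb R.
\end{equation}
So $\zeta_n$ is asymptotically $N(-J',\Lambda'')$ under $\widetilde\PP$. We need the local form of this statement.

In the notation of (F1), call an index $i$ good if $|\mu_i|\le M$ and $1/M\le s_i\le M$. Choose $\delta>0$ such that $h\le\Lambda-2\delta$ outside $K_0$. From starting points in $K_0$, the first index is bad with arbitrarily small probability if $M$ is large. For such $M$, Lemma \ref{L1} gives
\[
\sup_{v\in\mathcal V}\E_v\exp\{\lambda g_1+\delta1_{\{1\text{ is bad}\}}\}\le e^{\Lambda+\delta/4}.
\]
By the Markov property, Markov's inequality and Lemma \ref{L3}, the $\widetilde\PP$-probability of more than $n/2$ bad indices is at most $e^{-\delta n/4+O(\sqrt n)}$.

Under $\widetilde\PP$ and given $\mathcal G$, the variables $\sqrt n\,\Delta_i^nX$ are still independent. Their densities are proportional to $e^{\lambda f}$ times the normal densities in (F1). There is a compact interval on which $f'\ne0$. For each good $i$, the conditional law of $f(\sqrt n\,\Delta_i^nX)$ therefore dominates $c_0\mathsf U$, where $c_0>0$ and $\mathsf U$ is the uniform law on a fixed interval.

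Write each of these laws as a mixture with the component $c_0\mathsf U$, and expand the convolution. If at least $n/2$ indices are good, the binomial tail bound shows that the terms with fewer than $c_0n/4$ factors $\mathsf U$ have total mass at most $e^{-cn}$. Recall also that $|\sin y/y|\le(1+y^2/3)^{-1/2}$. It follows that the law of $\zeta_n$ is the sum of a measure of mass $O(e^{-cn})$ and a measure whose Fourier transform at $t$ is bounded by
\[
(1+c\eps^2t^2)^{-c_0n/8}\le\frac{C}{1+t^2}.
\]
By \eqref{clt}, Fourier inversion and dominated convergence, the second measure has a density that converges uniformly to that of $N(-J',\Lambda'')$. Hence
\[
\frac{\PP(\Xi_n\ge nx)}{e^{-\lambda nx}\,\E e^{\lambda\Xi_n}}=\widetilde\E\big[e^{-\lambda\sqrt n\zeta_n};\zeta_n\ge0\big]\sim\frac{e^{-J'^2/(2\Lambda'')}}{\lambda\sqrt{2\pi n\Lambda''}}.
\]
Together with Lemma \ref{L3}, this proves the equivalence in Theorem \ref{T3}, with
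\begin{equation}\label{C}
\mathsf C=\frac1{\lambda\sqrt{\pi\Lambda''(\lambda)}}\exp\Big\{A(v_0)+k(v_\lambda)-\frac{J'(\lambda)^2}{2\Lambda''(\lambda)}\Big\}.
\end{equation}

By Proposition \ref{P}, this applies to $f=-\cos(\sqrt{2u}\,\cdot)$ for every $x\in(0,2)$. For the opposite tail, Lemma \ref{L1} and part 2) of the proposition give
\begin{equation}\label{opp}
\PP(V_n(u)-F(u)\ge x)\le\exp\{-n(\lambda x-\log\BI_0(\lambda))+o(n)\}.
\end{equation}
This is negligible because $\log\BI_0(\lambda)<\Lambda(\lambda)$, and Theorem \ref{T1} follows.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{T2} and of the last assertion of Theorem \ref{T3}:}
By \eqref{opp}, it suffices to condition on $\Xi_n\ge nx$. We first verify the two statements for the chain under $\Q$. Statement 1) follows from \eqref{mom} and the diffusion approximation with $\beta=m$ and $\alpha=0$. The limit $w_s\to v_\lambda$ follows from the sign of $m$. For 2), we start the Ornstein--Uhlenbeck approximation at the index $\lfloor nt\rfloor-\lfloor s\sqrt n\rfloor$, use \eqref{tight}, and let $n$ and then $s$ tend to infinity. The covariance is given by \eqref{S}.

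Let $\Phi_n=\phi(\mathbf Z_n)$, where $\mathbf Z_n$ is any of the random vectors in 1) or 2), and $\phi\ge1$ is bounded and Lipschitz. Let $\phi_\infty$ be the expectation of $\phi$ under the claimed limit law. In the proof of Lemma \ref{L3}, the convergence of $U_n$ is uniform over bounded values of $U_{n-\lfloor s\sqrt n\rfloor}$. By the Markov property, $\mathbf Z_n$ and $\Theta$ are therefore asymptotically independent under $\Q$.

The $\widetilde\PP$-law of $(v_{j/n})_{j\le n}$ has density $\Theta/\E_\Q\Theta$ with respect to $\Q$. Hence $\widetilde\E\Phi_n\to\phi_\infty$. The same limit holds if we tilt by $\lambda+\tau\eps$, because this moves $v_\lambda$ by $O(\eps)=o(\sqrt\eps)$. It follows that $\widetilde\E[\Phi_ne^{\tau\zeta_n}]$ converges to $\phi_\infty$ times the limit in \eqref{clt}. Since $\Phi_n$ is bounded and $\mathcal G$-measurable, the local limit argument above applies to the measure $\Phi_n\dd\widetilde\PP$. It gives $\E[\Phi_n\mid\Xi_n\ge nx]\to\phi_\infty$.\hfill$\Box$

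\medskip
\textbf{Proof of Theorem \ref{T4}:}
The lower bound is Theorem \ref{T1} at a minimizer of the continuous function $J(\lambda,\cdot)$.

For the upper bound, note that the error at frequency $u$ is the error at frequency one for the model $(\sqrt uX,uv)$. The estimates in Lemmas \ref{L1} and \ref{L2} involve the model only through local bounds on the coefficients, their derivatives and $1/\gamma$, through $v_0$, and through $\kappa_n$. They are thus uniform in $u\in[u_1,u_2]$. Since $\varphi\ge1$, Lemma \ref{L2}(b), Markov's inequality and the argument for \eqref{opp} give
\[
\PP\big(|V_n(u)-F(u)|\ge x-1/n\big)\le C\exp\{-nI(x)-\sqrt n\,J(\lambda,u)+C\kappa_n\}.
\]
Fix $\delta>0$. On the event $\sup_t|X_t-X_0|\le e^{\delta\sqrt n}$, the function $n(V_n-F)$ has Lipschitz constant at most $e^{2\delta\sqrt n}$ on $[u_1,u_2]$. By \eqref{tail}, the complementary event has probability $O(e^{-Mn})$ for every $M$. Take a union bound over $Ce^{2\delta\sqrt n}$ equally spaced frequencies, and let $\delta\to0$.\hfill$\Box$

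\medskip
\textbf{Proof of Theorem \ref{T5}:}
Here $f=\cos(\sqrt{2u}\,\cdot)$ and $\Lambda=\log\BI_0(\lambda)$. By Proposition \ref{P} and \eqref{bessel}, $0<\Lambda-h(v)\le Ce^{-uv}$. Also $H_{pp}(v,p)\ge1-\rho^2$, since $\eta-\rho\xi$ is independent of $\xi$. Hence $0<p^+(v)\le Ce^{-uv/2}$, and $0<J^+<\infty$.

\emph{Upper bound.} We first show that for each $\delta>0$ and all large $K$,
\begin{equation}\label{far}
\sup_{v\ge K}\E_ve^{\lambda g_1}\le e^{\Lambda+\delta\eps}\qquad\text{for large }n.
\end{equation}
With $G=n\int_0^{1/n}e^{-uv_s}\dd s$, (F1) gives
\begin{equation}\label{cond}
\E_v[e^{\lambda g_1}\mid\mathcal G]=e^{-\lambda G}\Big(\BI_0+2\sum_{j\ge1}\BI_je^{-j^2us_1^2}\cos(j\sqrt{2u}\,\mu_1)\Big).
\end{equation}
By polynomial growth and the argument for (F2), the following holds outside an event of probability $o(\eps)$, uniformly in $v$. If $2\le v\le\log^2n$, the variance moves by less than one during the step. If $v>\log^2n$, it stays above $\log^2n-1$.

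In the second case, \eqref{cond} is at most $\BI_0+o(\eps)$. In the first case, replace $(\mu_1,s_1^2,G)$ by $(\rho\sqrt{nv}\,B_{1/n},(1-\rho^2)v,e^{-uv})$. The expectation of \eqref{cond} then becomes $e^{h(v)}\le e^\Lambda$. The Lipschitz constants of \eqref{cond} in $\mu_1$ and in the variance path are at most $Ce^{-cv}$. Stop the variance when it has moved by one. By Doob's inequality, its path and the continuous part of $\mu_1$ are then within $Cv^C\eps$ of their replacements in $L^1$. The jumps contribute $o(\eps)$, by (F3). The total error is at most $Cv^Ce^{-cv}\eps+o(\eps)$, which proves \eqref{far}.

Now let $S(v)=\int_v^\infty\chi p^+/\gamma$, where $\chi$ is smooth, has compact support in $(0,\infty)$, and satisfies $0\le\chi\le1-\delta$. Take $K$ beyond this support, and put $\psi_j=\exp\{-(1-j/n)S/\eps\}$. For $v\ge K$, \eqref{far} gives
\[
\mathcal T\psi_{j+1}(v)\le e^{\Lambda+\delta\eps}\psi_j(v),\qquad0\le j<n.
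\]
For $v\le K$, the same inequality holds with the factor $e^{\Lambda-c}$. Near zero, this follows from Lemma \ref{L1} and (F2). On the remaining compact interval, it follows from the one-step expansion in Lemma \ref{L2} and the bound $H(v,t\chi p^+)\le\Lambda-\delta(\Lambda-h(v))$ for $0\le t\le1$. As $\psi_n=1$, we conclude that
\[
\E e^{\lambda\Xi_n}\le\exp\{n\Lambda-\sqrt n\,S(v_0)+\delta\sqrt n\}.
\]
Apply Markov's inequality, and let $\delta\to0$ and $S(v_0)\to J^+$.

\emph{Lower bound.} Fix a large $K>v_0$. Below, $\delta_K>0$ denotes quantities that do not depend on $n$ and tend to zero as $K\to\infty$. Define $S$ as above, but with $0\le\chi\le1$ and $\chi=1$ on $[v_0/2,K+3]$, and let $\psi=e^{-S/\eps}\le1$. On this interval $\mathcal T\psi=e^{\Lambda+O(\eps)}\psi$, and the $\psi$-transformed chain has the fluid limit $\dot w=\gamma(w)H_p(w,p^+(w))>0$. Let $s$ be the time at which this limit reaches $K+1$. Put $j=\lfloor s\sqrt n\rfloor$ and $\Xi'=g_1+\dots+g_j$. The change of measure in \eqref{doob} gives
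\begin{equation}\label{first}
\E\big[e^{\lambda\Xi'};\,K\le v_{j/n}\le K+2\big]\ge c\exp\{j\Lambda-\sqrt n\,J^+\}.
\end{equation}

We now condition on the history up to time $j/n$, on the event in \eqref{first}. Put $c_1=(1-\rho^2)u/2$. Let $\bar w$ start from $v_{j/n}$ at time $j/n$ and solve $\bar w'=\sqrt n\,e^{-c_1\bar w}$. Then $\bar w\le C\log n$ up to time one, and for each fixed power $C$,
\begin{equation}\label{cost}
n\int_{j/n}^1\bar w_t^{\,C}e^{-2c_1\bar w_t}\dd t\le\sqrt n\int_K^\infty y^Ce^{-c_1y}\dd y=\delta_K\sqrt n.
\end{equation}
Let $\Gamma$ be the event that $|v_t-\bar w_t|<1$ on $[j/n,1]$. Until this bound fails, use Girsanov's theorem to replace the drift of $v$ by $\bar w'-n^{1/8}(v-\bar w)$. Under the new law, the drift of $(v-\bar w)^4$ is at most $Cn^{-1/8}\gamma(v)^4=o(1)$, so $\Gamma$ has probability at least $1/2$. By \eqref{cost}, the relative entropy $\mathcal E$ of the new law is at most $\delta_K\sqrt n$. The entropy inequality then gives
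\[
\PP(\Gamma)\ge e^{-2(\mathcal E+\log2)}\ge e^{-\delta_K\sqrt n}.
\]

On $\Gamma$, both $n\int_{j/n}^1e^{-uv_t}\dd t$ and $\sum_{i>j}e^{-us_i^2}$ are at most $\delta_K\sqrt n$, by \eqref{cost} and Jensen's inequality. Given $\mathcal G$, the angle $\sqrt{2nu}\,\Delta_i^nX$ modulo $2\pi$ has density at least $(1-3e^{-us_i^2})/(2\pi)$, as its Fourier series shows. The joint law of the remaining angles thus dominates $e^{-\delta_K\sqrt n}$ times that of independent uniform angles $\theta_i$. The conditional probability of $\Xi_n\ge nx$ is therefore at least
\begin{equation}\label{second}
e^{-\delta_K\sqrt n}\,\PP\Big(\sum_{i=1}^{n-j}\cos\theta_i\ge nx-\Xi'+\delta_K\sqrt n\Big),
\end{equation}
where $\Xi'$ is held fixed.

Let $I^+$ be the Legendre transform of $\log\BI_0$. The uniform Bahadur--Rao theorem \citep{Pe} gives $\PP(\sum_{i\le N}\cos\theta_i\ge Ny)\ge cN^{-1/2}e^{-NI^+(y)}$ for large $N$, uniformly for $y$ in compact subsets of $(0,1)$. The threshold in \eqref{second} is $(n-j)x+O(\sqrt n)$, because $|\Xi'|\le2j$. Expanding $I^+$ at $x$, we find that \eqref{second} is at least
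\[
\exp\{(n-j)\Lambda-\lambda nx+\lambda\Xi'-\delta_K\sqrt n\}.
\]
Taking expectations and using \eqref{first}, we obtain
\[
\PP(\Xi_n\ge nx)\ge c\exp\{-n(\lambda x-\Lambda)-\sqrt n\,(J^++\delta_K)\}.
\]
Letting $n\to\infty$ and then $K\to\infty$ completes the proof.\hfill$\Box$

\end{document}
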